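# NO FINITE-CAPACITY LIPSCHITZ LATENT ODE IS EXACTLY UNIVERSAL UNDER HÖLDER COORDINATE ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned coordinates can make a small dynamics model much more accurate. We ask whether they can make it exact. Take any flow with a hyperbolic horseshoe and change its speed by an arbitrarily small random analytic factor. Fix countably many latent ODE families, each locally Lipschitz in its state and finitely many parameters. The list may contain every polynomial, ReLU and tanh architecture in every latent dimension. We prove that, almost surely, every Hölder encoder sending trajectories exactly to latent trajectories is constant on the horseshoe. The Hölder condition marks a boundary: for each $\beta<1$, one locally Lipschitz ODE represents all analytic speed changes of the horseshoe through injective encoders with modulus $\exp(-c\log^\beta(1/\delta))$. For affine families of speed changes with $K$ parameters determined by their periods, injective Hölder encoders require Lipschitz learners of size $\Theta(\log K)$, at suitable fixed Lipschitz constant and Hölder exponent. They require $C^\infty$ learners of size at least $K$. In discrete time, a random analytic perturbation of a horseshoe almost surely has no exact bi-Lipschitz embedding in any of countably many $C^\infty$ learners.

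## 1 Introduction

Latent dynamics models divide prediction between a flexible encoder and a restricted evolution law. The law may be linear (Lusch et al., 2018), sparse polynomial (Champion et al., 2019), quadratic (Goyal & Benner, 2022), or a small neural ODE (Schmidt et al., 2026). Anonymous (2027) isolates the role of the coordinates, showing that a certified bi-Lipschitz coordinate change can substantially reduce the error of a fixed learner family. That work also proves that only affine bi-Lipschitz changes preserve the polynomial class. It leaves open how much the other changes can reach. Can the right coordinates, with enough latent dimensions, remove the limitations of a finite-capacity learner altogether?

We study this question through exact latent consistency. An encoder $h$ and a latent flow $G$ are consistent with a physical flow $\varphi$ when

$$h(\varphi_s x)=G_s(h(x))\qquad\text{for all states }x\text{ and times }s. \tag{1}$$

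The encoder may depend on the system and has no parameter budget. There is no local obstruction, because a flow is a translation in suitable coordinates near any regular point. Parameter counting does not settle the question either. One real number can name any analytic system, and we show that a Lipschitz learner can make use of such a name.

Our contributions are as follows.

**A collapse theorem.** For almost every analytic speed change of a horseshoe, Eq. (1) has only constant Hölder solutions. This holds simultaneously for any fixed countable list of locally Lipschitz learners, in all latent dimensions.

**A converse and an exchange rate.** Slightly below Hölder regularity, one locally Lipschitz learner represents every analytic speed change. At fixed Hölder regularity and Lipschitz constant, a learner can absorb exponentially many speed parameters relative to its size, and no more. With injective Hölder encoders, a smooth learner absorbs only linearly many.

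**An error floor for certified adaptation.** For almost every small analytic perturbation of a discrete-time horseshoe, every smooth learner with bounded parameters has positive minimal latent prediction error at every finite distortion budget.

## 2 Related Work

**Coordinate learning for dynamics.** Systems built from elementary functions become quadratic after adding variables (Kerner, 1981). This motivates learning quadratic embeddings of general smooth systems (Goyal & Benner, 2022; Klus & N'konzi, 2025). Bramburger et al. (2021) learn conjugacies to simple maps, and Schmidt et al. (2026) use Eq. (1) as their criterion for a faithful world model. Our results show that exact quadratization does not extend to general analytic flows, even with nondifferentiable Hölder coordinates.

**Obstructions and universality.** Obstructions to linear latent dynamics are well developed (Kvalheim & Arathoon, 2023; Liu et al., 2025). For linear learners, our collapse theorem reduces to the classical absence of Hölder eigenfunctions for typical hyperbolic flows. Kvalheim & Sontag (2025) study topological limits of autoencoding at a given latent dimension. We allow nonlinear learners and arbitrary latent dimension. With merely measurable coordinates, weakly mixing suspension flows are universal below their entropy (Quas & Soo, 2012). The contrast between our first two theorems parallels that between Vitushkin (1954) and Kolmogorov (1957) on superpositions of functions.

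**Information across scales.** Our lower bound adds information costs over dyadic scales. This idea comes from priority encoding (Albanese et al., 1996) and lower bounds for partial sums (Pătraşcu & Demaine, 2006). The constructions use markers (Krieger, 1982), deterministic coin tossing (Cole & Vishkin, 1986) and random contraction (Miller & Reif, 1985). Kosolobov & Sivukhin (2024) combine similar tools for string indexing. For smooth learners we use Yomdin's reparametrization theorem.

## 3 Problem Formulation

### 3.1 Learners and exact encoders

A *learner* is a locally Lipschitz map $g:\mathbb R^{d_z}\times\mathbb R^{d_\theta}\to\mathbb R^{d_z}$, defining the ODEs $\dot z=g(z,\theta)$. Its *size* is $N=d_z+d_\theta$. Latent distances use the maximum norm.

A *library* is a countable set of learners. One library contains all polynomial fields, all Gaussian radial basis models and all finite ReLU or tanh networks, in all dimensions and with arbitrary real weights.

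A continuous map $h$ on an invariant set is an *exact encoder* for $g$ if, for some $\theta$, it sends every trajectory to a solution of $\dot z=g(z,\theta)$. It need not be injective. In the interface of Anonymous (2027), $h=H\circ E$ is the frozen encoder followed by the adapted coordinate map.

### 3.2 Horseshoes and speed changes

Let $v$ be a $C^1$ vector field near a closed ball $U\subset\mathbb R^d$, with flow $\varphi$. Let $\sigma$ be the shift on $\Sigma=\{0,1\}^{\mathbb Z}$.

A *horseshoe* is a locally maximal hyperbolic set $\Lambda\subset\operatorname{int}U$ that is a suspension of $\sigma$. Thus an embedding $\pi:\Sigma\to\Lambda$ has its image in a hypersurface transverse to $v$, this image meets every orbit of $\Lambda$, and the first return is $\varphi_{r(\omega)}\pi\omega=\pi\sigma\omega$ with $r$ continuous. Hyperbolicity makes $\pi$ bi-Hölder. It also gives $\lambda>0$ such that

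$$\|\pi\omega-\pi\omega'\|+|r(\omega)-r(\omega')|\le Ce^{-\lambda n}\quad\text{if }\omega_{[-n,n]}=\omega'_{[-n,n]}. \tag{2}$$

A hyperbolic periodic orbit and any transverse homoclinic orbit to it lie in a common horseshoe, and horseshoes persist under perturbation (Katok & Hasselblatt, 1995). The classical Lorenz attractor contains horseshoes, as a consequence of Tucker (2002).

For a positive Lipschitz function $\rho$, the *speed change* $v/\rho$ has the same orbits as $v$. Its flow $\varphi^\rho$ has return time

$$r_\rho(\omega)=\int_0^{r(\omega)}\rho(\varphi_s\pi\omega)\,ds, \tag{3}$$

which is linear in $\rho$ and also satisfies Eq. (2). A *random analytic speed change* is given by

$$\rho(x)=1+\sum_{\nu\in\mathbb N^d}c_\nu a_\nu x^\nu, \tag{4}$$

where the $a_\nu$ are independent and uniform on $[-1,1]$. The weights $c_\nu>0$ make $\sum c_\nu x^\nu$ entire and satisfy $\sum c_\nu\sup_U|x^\nu|\le1/2$. They may be arbitrarily small and decay arbitrarily fast.

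## 4 Expressivity Boundary

**Collapse at Hölder regularity.** Our main result places no restriction on latent dimension, distortion or encoder complexity.

**Theorem 1** (Collapse of exact encoders)**.** *Fix a horseshoe $\Lambda$ and a library. For almost every $\rho$ in Eq. (4), every Hölder exact encoder of $(\Lambda,\varphi^\rho)$ for any learner in the library is constant.*

An exact encoder that does not collapse must reproduce the periods of closed orbits. Hölder continuity forces latent states to carry the $k$-th digits of these periods within time windows of length $O(k)$. We show that, on average, each dyadic range of $k$ then costs a fixed amount of information per unit time. A finite-dimensional Lipschitz flow supplies information at a bounded rate, so it can serve only finitely many ranges (Appendices A.1 and A.2).

**Corollary 1** (Homoclinic classes and generic fields)**.** *Fix a library.*

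*(a) Theorem 1 also holds with $\Lambda$ replaced by a nontrivial homoclinic class in $\operatorname{int}U$, that is, the closure of the transverse homoclinic orbits of a hyperbolic periodic orbit.*

*(b) Let $v$ be $C^k$, with $1\le k\le\infty$. For a residual set of $C^k$ fields near $v$, every Hölder exact encoder on the continuation of $\Lambda$ is constant.*

**Universality below Hölder regularity.** In the next statement, $\beta=1$ would be Hölder continuity. Theorem 1 is therefore sharp on this scale of moduli.

**Theorem 2** (One learner for all analytic speeds)**.** *Fix a horseshoe and $0<\beta<1$. There is a learner without parameters, of size depending only on $d$ and $\beta$, with the following property. For every $\rho$ that is positive and real analytic near $U$, the flow $(\Lambda,\varphi^\rho)$ has an injective exact encoder satisfying*

$$\|h(x)-h(x')\|\le C\exp\!\Big(-c\log^\beta\frac1{\|x-x'\|}\Big)\qquad(0<\|x-x'\|\le1/2),$$

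*where $C,c>0$ may depend on $\rho$.*

**The exchange rate between coordinates and capacity.** Consider speeds $\rho_a=1+\sum_{i=1}^Ka_i\rho_i$, with $a\in[-1,1]^K$ and $K\ge2$. Assume that each $\rho_a$ is 1-Lipschitz with values in $[1/2,3/2]$, and that the periods of the closed orbits of $\Lambda$ determine $a$.

**Theorem 3** (Logarithmic and linear capacity)**.** *There are positive constants $c,C,L_0,\alpha_0$, depending only on the horseshoe, such that the following hold for every such family.*

*(a) If an $L$-Lipschitz learner of size $N$ has nonconstant $\alpha$-Hölder exact encoders for a set of $a$ of positive measure, then $N(1+L/\alpha)\ge c\log K$.*

*(b) Some $L_0$-Lipschitz learner of size at most $C\log K$ has injective $\alpha_0$-Hölder exact encoders for every $a$.*

*(c) If a $C^\infty$ learner of size $N$ has injective Hölder exact encoders for a set of $a$ of positive measure, then $N\ge K$.*

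When $v$ and the $\rho_i$ are smooth, the true equations give a smooth learner of size $K+d$. By part (c), injective Hölder coordinates save at most $d$ of this.

**Certified adaptation in discrete time.** Let $F_0$ be a $C^2$ map near $U$. Assume that it is a diffeomorphism near a locally maximal hyperbolic set in $\operatorname{int}U$, on which it is conjugate to an infinite transitive shift of finite type. Let $F=F_0+\sum_\nu c_\nu a_\nu x^\nu$, with independent $a_\nu$ uniform on $[-1,1]^d$. Take weights as in Eq. (4), small enough that the hyperbolic set persists as $\Lambda_F$.

**Theorem 4** (No exact bi-Lipschitz adaptation)**.** *Fix a library of $C^\infty$ learners, now used as maps $g_\theta=g(\cdot,\theta)$. Almost surely, no bi-Lipschitz embedding $h$ of $\Lambda_F$ satisfies $h\circ F=g_\theta\circ h$ for any learner in the library and any $\theta$.*

**Corollary 2** (Positive error floor)**.** *For almost every such $F$, fix any learner in the library, any bi-Lipschitz embedding $E:\Lambda_F\to\mathbb R^{d_z}$, any probability measure $\mu$ with support $\Lambda_F$, and finite $\kappa,R\ge1$. Then*

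$$\inf_{H,\theta}\int\|H^{-1}g_\theta HE(x)-EF(x)\|^2\,d\mu(x)>0,$$

*where $H$ ranges over $\kappa$-bi-Lipschitz bijections of $\mathbb R^{d_z}$ with $\|H(0)\|\le R$, and $\|\theta\|\le R$.*

## 5 Discussion and Conclusion

For typical speed changes of a horseshoe, Hölder coordinates cannot make any learner from a fixed library exact without collapsing the representation. Rougher coordinates can do so, for a suitable Lipschitz learner. A regularity constraint on the coordinates therefore limits which systems can be represented, in addition to controlling sensitivity.

The results concern latent consistency. They do not cover models whose rollouts leave the encoded state set and are corrected by a noninjective decoder. They concern typical perturbations, so they say nothing against exact models of special systems such as the unperturbed Lorenz equations. Theorem 4 does not cover the time-one map of a flow, which has a neutral direction. Corollary 2 gives no numerical value for the error floor.

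The learners in Theorems 2 and 3(b) are general Lipschitz fields, and we do not realize them as finite networks. We leave open whether polynomial learners become universal under merely continuous coordinates.

## A Theory and Proofs

**Proof index.** Appendix A.1 proves the multiscale bound, which contains Theorem 3(a). Appendix A.2 deduces Theorem 1 and Corollary 1. Appendices A.3–A.5 prove Theorems 2 and 3(b). Appendix A.6 treats smooth learners.

Throughout, we append $\theta$ to the latent state as a constant coordinate. A learner then becomes one field or map $g$ on $\mathbb R^N$, and $G_s$ denotes its flow. When the encoders under consideration are uniformly bounded, we may modify $g$ far away so that this flow is complete.

### A.1 The Multiscale Information Bound

Let $\rho_a$ be Lipschitz functions with values in $[1/2,3/2]$, depending affinely on $a$ in a finite-dimensional cube. For a binary word $c$, let $T_a(c)$ be the sum of $r_{\rho_a}$ over $|c|$ consecutive shifts of the periodic sequence $c^\infty$. This is an affine function of $a$. The *period rank* of the family is the dimension of the span of the linear parts of these functions. Put $\bar r=\frac32\max r$.

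**Proposition 1.** *Let the period rank be $K\ge2$, and let $g$ be $L$-Lipschitz on $\mathbb R^N$. Suppose that nonconstant $\alpha$-Hölder exact encoders exist for a set of $a$ of positive measure, where $0<\alpha\le1$. Then*

$$\log_2K\le27\,\Gamma,\qquad \Gamma=N\Big(1+\frac{L\bar r}{\alpha\lambda}\Big).$$

*Proof.* Let $M=2^J$ be the largest power of two below $K$, so that $\log_2K\le J+1$. Since $\Gamma\ge1$, it suffices to prove $J\le2+24\Gamma$. We may assume $J\ge3$.

*Step 1: fix a latent section.* Suppose $g(z_*)\ne0$. There are a linear functional $\xi$, a ball $V$ centered at $z_*$, and $s_0>0$ with two properties:

- $\xi(g(G_sz))\ge1$ for all $z\in V$ and $|s|\le2s_0$.
- Each $z\in V$ reaches the hyperplane $\Pi=\{\xi=\xi(z_*)\}$ at a unique time $u(z)\in[-s_0,s_0]$.

The first property makes $u$ Lipschitz. Countably many of the concentric closed balls $V'$ of half the radius cover $\{g\ne0\}$.

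If $h$ is exact and nonconstant, then $g\circ h$ is not identically zero, because $\Lambda$ has a dense orbit. Periodic orbits are dense, so $g(h(\pi b^\infty))\ne0$ for some word $b$.

For a word $b$, a ball $V'$ and an integer $R$, consider the pairs $(a,h)$ in which $h$ is exact for $\rho_a$, its supremum and $\alpha$-Hölder constant are at most $R$, and $h(\pi b^\infty)\in V'$. This set is compact by Arzelà–Ascoli. There are countably many such sets, so one projects onto a parameter set $\mathcal A$ of positive measure. Fix it and take a Borel selection $a\mapsto h_a$.

By Fubini's theorem, $\mathcal A$ has positive measure in some level set $\mathcal V$ of $a\mapsto T_a(b)$. This is an affine subspace of codimension at most one. From now on, $a$ is uniformly distributed on $\mathcal A\cap\mathcal V$.

*Step 2: choose excursions with independent durations.* By Eq. (2), the limit

$$e_a(s)=\lim_{t\to\infty}\big[T_a(b^tsb^t)-2tT_a(b)\big]$$

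exists for each word $s$, and $e_a(c^n)=nT_a(c)+O(1)$. Hence the linear parts of the functions $e_a(s)$ span those of all the $T_a(c)$. On $\mathcal V$ their span has dimension at least $K-1$. Choose words $s_1,\dots,s_M$ for which they are independent on $\mathcal V$, and put $B_i=b^ts_ib^t$.

We let $t\to\infty$ with everything else fixed. Implied constants may depend on everything except $t$ and $a$. Again by Eq. (2),

$$T_a(B_{i_1}\cdots B_{i_n})=2tnT_a(b)+\sum_{j=1}^n e_a(s_{i_j})+o(1). \tag{5}$$

*Step 3: define local records.* For a label sequence $\mathbf i\in\{1,\dots,M\}^{\mathbb Z}$, let $x(\mathbf i)$ be the image under $\pi$ of $\cdots B_{i_{-1}}B_{i_0}B_{i_1}\cdots$, with the origin at the start of $B_{i_0}$. For large $t$, the point $h_a(x(\mathbf i))$ lies in $V$. Let $u_a(\mathbf i)$ be its hitting time on $\Pi$ and $z_a(\mathbf i)$ its hitting point. Define

$$\tau_a(\mathbf i)=\big(\text{physical time to traverse }B_{i_0}\big)+u_a(\sigma\mathbf i)-u_a(\mathbf i).$$

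Exactness gives $z_a(\sigma\mathbf i)=G_{\tau_a(\mathbf i)}z_a(\mathbf i)$. Over one period of a periodic label sequence, the $u_a$ terms cancel, so the $\tau_a$ sum to the period in Eq. (5).

Put $\varepsilon=2\alpha\lambda|b|$. If two label sequences agree on $[-k,k]$, their binary expansions agree for at least $2kt|b|$ symbols on each side of the central block. Therefore

$$|\tau_a(\mathbf i)-\tau_a(\mathbf i')|=O(e^{-\varepsilon kt}). \tag{6}$$

A *$k$-window* is a string of $2k+1$ labels. Extend it by the label $1$ on both sides, evaluate $\tau_a$ at its center, and round to a multiple of $e^{-\varepsilon kt}$. We call the resulting random variable the *record* of the window.

Let $\mathsf H$ be Shannon entropy, in nats, divided by $\varepsilon t$. An *arrangement* is a bijection $W:\mathbb Z/M\to\{1,\dots,M\}$, viewed as a periodic label sequence. Let $X_k(W)$ list the records of its $M$ $k$-windows. We use only powers of two $k\le M$, and write $X_{<k}$ and $X_{\le k}$ for the corresponding unions of lists.

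*Step 4: one arrangement carries little information.* We claim that, for each $W$,

$$\mathsf H(X_{\le M}(W))\le\Gamma M+o(1). \tag{7}$$

For $p\le M$, put $t_p=\sum_{0\le j<p}\tau_a(\sigma^jW)$. Then $t_p\le2Mt|b|\bar r+O(1)$. Specify each $t_p$ to within $s_0$, and specify $z_a(W)$ to within

$$\delta=\exp\!\big(-2Mt|b|(\alpha\lambda+L\bar r)\big).$$

There are $O(t^M\delta^{-N})$ specifications.

Consider two parameters with the same specification, with starting points $z,z'$ and times $t_p,t_p'$. Grönwall's inequality gives $\|G_{t_p}z-G_{t_p}z'\|=O(e^{-\varepsilon Mt})$. Both $G_{t_p}z$ and $G_{t'_p}z'$ lie on $\Pi$, and $|t_p-t'_p|\le s_0$. The first property in Step 1 then yields $|t_p-t'_p|=O(e^{-\varepsilon Mt})$.

By Eq. (6), each specification leaves only $O(1)$ possible values of $X_{\le M}(W)$. Since $N\log(1/\delta)=\varepsilon t\,\Gamma M$, Eq. (7) follows.

Let $\Delta_k$ be the average over all arrangements of $\mathsf H(X_k(W)\mid X_{<k}(W))$. The chain rule gives

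$$\sum_k\Delta_k\le\Gamma M+o(1). \tag{8}$$

*Step 5: rearrangements reveal many periods.* Fix a power of two $\ell$ with $2\le\ell\le M/4$. For $0\le q<\ell$, cut $W$ into segments of length $\ell$ starting at position $q$. Write them as $P_0Q_0P_1Q_1\cdots$, and let $W^q$ be the arrangement $Q_0P_0Q_1P_1\cdots$ occupying the same positions.

An $(\ell/2)$-window of $(P_iQ_i)^\infty$ has length $\ell+1$, so it lies inside $P_iQ_i$ or inside $Q_iP_i$. It is thus a window of $W$ or of $W^q$. By Eq. (6), the records of these two arrangements determine the period of $(P_iQ_i)^\infty$ to within $O(e^{-\varepsilon\ell t/2})$.

Use all $q$ and all $0\le i\le M/(2\ell)-2$. The words $P_iQ_i$ occupy intervals of $\{0,\dots,M-1\}$ with distinct left endpoints. Their label-count vectors are therefore linearly independent. There are $m=M/2-\ell\ge M/4$ of them.

By Eq. (5), the linear part of the map from $a\in\mathcal V$ to these $m$ periods converges to a surjection. Since $a$ has bounded density, each joint value of the records has probability $O(e^{-\varepsilon\ell tm/2})$. Hence

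$$\mathsf H\big(X_{\le\ell/2}(W),\,X_{\le\ell/2}(W^0),\dots,X_{\le\ell/2}(W^{\ell-1})\big)\ge\frac{M\ell}8-o(1). \tag{9}$$

*Step 6: a rearrangement changes few records.* Let $k\le\ell/2$. A $k$-window of $W^q$ that crosses no cut is also a window of $W$. The centers of the other windows form a set $I$ consisting of $2k$ consecutive residues modulo $\ell$. Its $\ell/(2k)$ translates by multiples of $2k$ partition $\mathbb Z/M$. For any arrangement, the chain rule and monotonicity of conditional entropy give

$$\sum_{I'}\mathsf H\big(X_k|_{I'}\ \big|\ X_k|_{(I')^c},\,X_{<k}\big)\le\mathsf H(X_k\mid X_{<k}),$$

where $I'$ runs over these translates.

When $W$ is uniformly distributed over arrangements, so is $W^q$. This distribution is invariant under rotation, so the summands have equal averages. The average of $\mathsf H(X_k(W^q)\mid X_{<k}(W^q),X_k(W))$ is therefore at most $(2k/\ell)\Delta_k$. Summing over $k$ gives

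$$\mathbb E_W\,\mathsf H\big(X_{\le\ell/2}(W^q)\mid X_{\le\ell/2}(W)\big)\le\sum_{k\le\ell/2}\frac{2k}\ell\Delta_k. \tag{10}$$

*Step 7: add the scales.* Average Eq. (9) over $W$. Bound its left side by Eq. (7) and $\ell$ applications of Eq. (10):

$$\frac{M\ell}8\le\Gamma M+2\sum_{k\le\ell/2}k\Delta_k+o(1).$$

Divide by $\ell$ and sum over its $J-2$ values. For dyadic $\ell$ we have $\sum_{\ell\ge2k}1/\ell\le1/k$. Equation (8) then gives

$$\frac{(J-2)M}8\le\Gamma M+2\sum_k\Delta_k+o(1)\le3\Gamma M+o(1).$$

Letting $t\to\infty$ proves $J\le2+24\Gamma$. □

The families in Theorem 3 have period rank $K$, so this proves Theorem 3(a).

### A.2 Collapse

*Proof of Theorem 1.* Fix a learner, a rational Hölder exponent, and data $b,V',R$ as in Step 1 above. The coefficient sequences admitting an encoder with these data form a compact set. Countably many such sets cover the failure event, so it suffices to show that each is null.

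Clipping the coordinates of the argument of $g$ to $[-R,R]$ makes $g$ globally Lipschitz and preserves exactness. This fixes a finite $\Gamma$.

Distinct closed orbits are disjoint compact sets. By the Stone–Weierstrass theorem, integration over any finite number of them gives linearly independent functionals on polynomials. Hence some finite set of coefficients in Eq. (4) has period rank greater than $2^{27\Gamma}$. Fix all the other coefficients. The resulting section of our compact set is null by Proposition 1, and Fubini's theorem completes the proof. □

*Proof of Corollary 1.* (a) There are countably many transverse homoclinic orbits, and each lies in a horseshoe containing the base periodic orbit. Almost surely, Theorem 1 applies to all these horseshoes. A Hölder exact encoder is then constant on their union, and hence on its closure.

(b) Extend each encoder to $U$ with the same supremum and Hölder constant. Fix a learner, an exponent, a word $b$ and an integer $R$. Consider the fields $v'$ having an exact encoder with both bounds at most $R$ and with $\|g(h(\pi_{v'}b^\infty))\|\ge1/R$. The coding $\pi_{v'}$ and the flow depend continuously on $v'$, so this set is closed by Arzelà–Ascoli. Theorem 1, applied to $v'$ with arbitrarily small weights, shows that it has empty interior. The union of these countably many sets is meagre. □

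### A.3 Realizing a Symbolic Description as a Lipschitz Field

**Lemma 1.** *Let $S$ be a bijection of a set $Y$, and let $\psi:Y\to[c_0,1/c_0]$. Let $\mathcal Q_0=\{Y\},\mathcal Q_1,\dots$ be successively finer partitions such that:*

1. *each cell of $\mathcal Q_n$ contains at most $2^p$ cells of $\mathcal Q_{n+1}$;*
2. *$\mathcal Q_{n+1}$ refines $S\mathcal Q_n$ and $S^{-1}\mathcal Q_n$;*
3. *$\psi$ varies by at most $C_03^{-n}$ on each cell of $\mathcal Q_n$.*

*Then there are a vector field on $\mathbb R^{2p+2}$, with Lipschitz constant depending only on $c_0,C_0$, and a map $\zeta:Y\to\mathbb R^{2p+2}$ with $G_{\psi(y)}\zeta(y)=\zeta(Sy)$. The map $\zeta$ varies by at most $3^{-n}$ on each cell of $\mathcal Q_n$. For $0\le s<\psi(y)$, the point $G_s\zeta(y)$ determines $s$ and all the cells containing $y$.*

*Proof.* Label the children of each cell by distinct elements of $\{0,1\}^p$. Let $\xi_n(y)$ be the label of the level-$n$ cell of $y$, and put $\iota(y)=\sum_{n\ge1}3^{-n}\xi_n(y)$. If $y$ and $y'$ first separate at level $n$, then $\frac12 3^{-n}\le\|\iota(y)-\iota(y')\|\le\frac32 3^{-n}$. Thus $\iota(S^{\pm1}y)$ and $\psi(y)$ are Lipschitz functions of $\iota(y)$.

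For $s\in\mathbb R$, define

$$\Theta(y,s)=\big(\cos2\pi s,\ \sin2\pi s,\ \sin^2(\pi s)\,\iota(S^{\lfloor s\rfloor}y),\ \cos^2(\pi s)\,\iota(S^{\lfloor s+1/2\rfloor}y)\big),$$

$$m(y,s)=c_0/2+\big(2\psi(S^{\lfloor s\rfloor}y)-c_0\big)\sin^2(\pi s).$$

Both take the same value at $(y,s+1)$ as at $(Sy,s)$. Moreover, $m\ge c_0/2$ and $\int_0^1m(y,s)\,ds=\psi(y)$.

Any two points of the image of $\Theta$ can be written as $\Theta(y,s)$ and $\Theta(y',s')$ with $0\le s\le1$ and $|s-s'|\le1/2$. The first two coordinates control $|s-s'|$. One of the two weights is at least $1/2$, so the remaining coordinates then control $\|\iota(y)-\iota(y')\|$. Hence

$$|s-s'|+\|\iota(y)-\iota(y')\|\le C\|\Theta(y,s)-\Theta(y',s')\|.$$

The functions $\partial_s\Theta$ and $m$ are bounded and Lipschitz in $(\iota(y),s)$ for $s\in[-1,2]$. Therefore $g(\Theta(y,s))=\partial_s\Theta(y,s)/m(y,s)$ is well defined and Lipschitz. Extend each coordinate of $g$ to the whole space with the same Lipschitz constant, and take $\zeta(y)=\Theta(y,0)$. □

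### A.4 Rewriting Return Times with Few Changes

Adding $u\circ\sigma-u$ to a return time gives a conjugate flow. We use this freedom to make $w$ digits of a return time cost only $O(1)$ bits per step. A function on $\Sigma$ has *radius* $R$ if it depends only on $\omega_{[-R,R]}$.

**Lemma 2.** *There is an absolute constant $C$ such that the following holds for every sufficiently large power of two $w$. Each integer-valued $f$ of radius $w$ with $|f|\le2^w$ has a decomposition*

$$f+u\circ\sigma-u=\psi'+\psi'',\qquad |u|,|\psi'|,|\psi''|\le w^3\|f\|_\infty.$$

*The values of $\psi'$ are fractions with denominators at most $w^C$. The sequence $\psi'(\sigma^i\omega)$ changes value at most $C$ times in any $w$ consecutive steps. In addition, either of the following can be arranged.*

*(A) $\psi''=0$, and $u,\psi'$ have radius $w\log w$.*

*(B) $u,\psi',\psi''$ have radius $Cw$. There are also functions $\eta_f:\Sigma\to\{1,\dots,C\}$ of radius $Cw$ such that, for any two inputs $f,\tilde f$ and any $\omega$,*

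$$\eta_f(\sigma^i\omega)=\eta_{\tilde f}(\sigma^i\omega)\ \ (0\le i<w)\quad\Longrightarrow\quad\psi''_f(\omega)=\psi''_{\tilde f}(\omega).$$

*Proof.* Place the signed mass $f(\sigma^i\omega)$ at each site $i\in\mathbb Z$. We move it a distance $O(w)$ by local rules that commute with the shift. The final mass at site $0$ is $f+u\circ\sigma-u$, where $-u$ is the net mass moved from negative to nonnegative sites. This gives the stated size bounds.

*Step 1: markers.* Call a site $i$ *periodic* if its identifier $\omega_{[i-2w,i+2w]}$ has least period $q(i)\le w$. A word of length at least $q+q'$ with periods $q$ and $q'$ also has period $\gcd(q,q')$ (Fine & Wilf, 1965). Hence periodic sites within distance $2w$ have the same least period. Distinct aperiodic sites within distance $w$ have different identifiers.

Fix a power of two $D\le w$. Start with the set of aperiodic sites. For $s=1,\dots,\log_2D$, join the remaining sites at distance less than $2^s$, and keep a maximal independent set. The sites entering stage $s$ are $2^{s-1}$-separated, so this graph is a union of paths.

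On oriented paths properly colored with $n$ colors, a deterministic local rule finds a maximal independent set in $O(\log^*n)$ rounds (Cole & Vishkin, 1986). We use the identifiers as colors. The final sites, called *markers*, are $D$-separated, and every aperiodic site is within $2D$ of a marker. The rule has radius $O(w+D\log^*w)$.

*Step 2: averaging and collection.* First, each periodic site $i$ spreads its mass equally over $i,\dots,i+q(i)-1$. Then each site within $4w$ of a marker sends its mass to the nearest marker, with ties resolved to the left.

Call the other sites *far*. All sites within $2w$ of a far site $i$ are periodic with a common period $q$. The mass at $i$ is then $q^{-1}\sum_{0\le j<q}f(\sigma^{i-j}\omega)$, which is the same at adjacent far sites. Only $O(1)$ different periods occur within $5w$ of any marker. All masses therefore have denominators $w^{O(1)}$.

For (A), take $D=w$ and let $\psi'$ be the resulting mass. It changes only beside markers and at the ends of their $4w$-neighborhoods. This proves (A).

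For (B), take $D$ within a factor of two of $w/\log w$. Let $\psi'$ be the mass at far sites, and zero elsewhere. Each component of the complement of the far sites has length at least $8w$, so $\psi'$ has the required properties. It remains to treat the mass at markers.

*Step 3: thinning in parallel.* Split the binary digits of $|f|$ into $T=\lceil\sqrt w\rceil$ groups of $O(\sqrt w)$ consecutive digits, giving each group the sign of $f$. Apply Step 2 to each group. Within one group, the mass at a marker has $2^{O(\sqrt w)}$ possible values. This remains true after merging markers over distances $O(w)$.

Give each marker a short name as follows. For every other marker within distance $w$, list the first offset where their identifiers differ, together with its own symbol at that offset. Names have $O(\log^2w)$ bits, and markers within distance $w$ have different names.

In each group, run rounds with radii $\varrho=w(5/6)^s$, increasing from just below $D$ up to $w$. In each round, toss an independent fair coin for each name. A surviving marker passes its mass to the next surviving marker on its right, and is deleted, if that marker is within distance $\varrho$ and their coins are tails and heads, respectively.

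Suppose an interval of length $w$ contains $n$ survivors before a round. At most $2w/\varrho$ of them lack a right neighbor within distance $\varrho$. The expected number after the round is thus at most $\frac34n+w/(2\varrho)$. By induction, the expected number before each round is at most $6w/\varrho$, and after the last round it is at most $5$.

The final count is always $O(\log w)$. It depends only on the coins and on the positions and names of the markers within $O(w)$ of the interval. There are $2^{O(\log^3w)}$ such configurations. Use independent coins in the $T$ groups. By Hoeffding's inequality, a given configuration has more than $6T$ survivors in total with probability at most $\exp(-cT/\log^2w)$.

For large $w$, we can therefore fix all the coins so that every interval of length $w$ has at most $6T$ survivors in total, for every $\omega$. Let $\psi''$ be the total mass left at markers. It has radius $O(w)$. As $f$ and $\omega$ vary, the string $(\psi''_f(\sigma^i\omega))_{|i|\le2w}$ takes at most $2^{O(w)}2^{O(T\sqrt w)}=2^{O(w)}$ values.

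*Step 4: hashing.* Let $\eta_f(\omega)$ be the value of a uniformly random function into $\{1,\dots,C\}$, applied to the pattern

$$\big(\omega_{[-3w,3w]},\ (\psi''_f(\sigma^i\omega))_{|i|\le w}\big).$$

Suppose $\psi''_f(\omega)\ne\psi''_{\tilde f}(\omega)$. Then site $0$ is aperiodic, so the patterns at $\sigma^i\omega$, for $0\le i<w$, have distinct first entries. At each such $i$, the patterns of $f$ and $\tilde f$ have distinct second entries. All $w$ hash values therefore agree with probability $C^{-w}$.

There are only $2^{O(w)}$ such events. For large $C$, some hash function avoids all of them. This proves (B). □

### A.5 The Universal Learners

*Proof of Theorems 2 and 3(b).* *Step 1: split the return time into bands.* Let $\mathcal R$ be a family of return times, bounded above and away from zero, that satisfy Eq. (2) uniformly. There are two cases.

- **Case A (Theorem 2).** Fix an integer $m$. Use the $\rho\ge1/m$ that extend holomorphically, bounded by $m$, to the complex $1/m$-neighborhood of $U$. A $2^{-k}$-net of $\mathcal R$ has $2^{O(k^{d+1})}$ elements (Kolmogorov & Tikhomirov, 1959). Choose $1<\gamma<\min(2,1/\beta)$ and put $k_j=2\lceil k_{j-1}^\gamma/2\rceil$.
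- **Case B (Theorem 3(b)).** Use the given $K$-parameter family. A $2^{-k}$-net has $2^{O(Kk)}$ elements. Put $k_j=2k_{j-1}$.

In both cases $k_0$ is a large even integer. In Case B it is independent of $K$.

Choose increasing powers of two $w_j$, with $k_j\le w_j=O(k_j)$, such that each $\phi\in\mathcal R$ varies by at most $2^{-k_j}$ when $\omega_{[-w_j,w_j]}$ is fixed. Replace $\phi$ by a nearest element of a $2^{-k_j}$-net in $\mathcal R$, set the symbols outside this window to zero, and round to $2^{-k_j}\mathbb Z$. The result $\phi_j$ has radius $w_j$ and satisfies $\|\phi-\phi_j\|_\infty\le3\cdot2^{-k_j}$.

The *program* of $\phi$ is the concatenation of fixed-length binary indices of $\phi_0,\phi_1,\dots$ among their possible values. Its first $P_j$ bits determine $\phi_0,\dots,\phi_j$, where $P_j=O(k_j^{d+1})$ in Case A and $P_j=O(Kk_j)$ in Case B. The number of possible $\phi_0$, and hence $P_0$, is bounded independently of $K$.

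For $j\ge1$, apply the corresponding case of Lemma 2 to $2^{k_j}(\phi_j-\phi_{j-1})$, and scale back. This gives $u_j,\psi'_j,\psi''_j$ and, in Case B, $\eta_j$. Let $R_j$ be their common radius, and put $l_j=k_{j-1}/2$. For large $k_0$, the first three functions are bounded by $2^{-l_j}$, and distinct possible values of $\psi'_j$ differ by more than $2^{-2k_j}$. With $u=\sum_ju_j$, we obtain

$$\psi:=\phi_0+\sum_{j\ge1}(\psi'_j+\psi''_j)=\phi+u\circ\sigma-u. \tag{11}$$

For large $k_0$, the function $\psi$ is uniformly bounded above and away from zero.

*Step 2: define the partitions.* Let $Y=\mathcal R\times\Sigma$ and $S(\phi,\omega)=(\phi,\sigma\omega)$. The partition $\mathcal Q_n$ records the first $n$ program bits and the symbols $\omega_i$ with $|i|<2n$. For each $j\ge1$ and each site $|i|\le n-l_j$, it also records:

- the integer $\lfloor2^{n-|i|}\psi'_j(\sigma^i\omega)\rfloor$;
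- whether $\psi'_j$ changes between site $i$ and each of its two neighbors;
- in Case B, the symbol $\eta_j(\sigma^i\omega)$.

These partitions are successively finer, and $\mathcal Q_{n+1}$ refines $S^{\pm1}\mathcal Q_n$.

*Step 3: count the new bits.* Pass from level $n$ to level $n+1$. The program and $\omega$ contribute at most five bits. Band $j$ contributes nothing if $n+1<l_j$. It also contributes nothing if $n\ge P_j+R_j$, because the recorded program bits and symbols then determine it. Call the other bands *active*.

An active band contributes $O(1)$ bits, with an absolute constant. Indeed, it gains at most two sites, each with boundedly many possible records. Now consider an old site $i\ne0$. If $\psi'_j$ has the same value at its neighbor toward $0$, the new integer is that neighbor's old integer. Otherwise, and at $i=0$, one more bit suffices. No bit is needed when $n-|i|\ge2k_j$, because the value is already determined. By Lemma 2, only $O(1)$ changes occur at the remaining sites.

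In Case B, an active band satisfies $k_j/4\le n+1\le CKk_j$, so there are $O(\log K)$ active bands. In Case A, it satisfies $k_{j-1}/2\le n+1\le k_j^{d+2}$ once $k_0$ is large. Since $\log k_j\ge\gamma\log k_{j-1}$, the number of active bands is bounded in terms of $d$ and $\gamma$ alone.

*Step 4: construct the field.* Consider a cell of $\mathcal Q_n$. On it, $\phi_0$ is constant once $n\ge P_0+w_0$, and $\sum_j\psi'_j$ varies by $O(n2^{-n})$. In Case B, Lemma 2 makes $\psi''_j$ constant on the cell once $n\ge Ck_j$. The other $\psi''_j$ have total size $O(2^{-cn})$.

Keep only every $q$-th partition, with $q=2$ in Case A and a sufficiently large constant $q$ in Case B. Lemma 1 now applies. In Case A its dimension depends only on $d$ and $\beta$. In Case B its dimension is $O(\log K)$, and its Lipschitz constant is independent of $K$.

*Step 5: construct the encoder.* For $\phi=r_\rho$, define

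$$h(\varphi^\rho_s\pi\omega)=G_{s-u(\omega)}\,\zeta(\phi,\omega).$$

By Eq. (11), the pairs $(\omega,s+\phi(\omega))$ and $(\sigma\omega,s)$ give the same value. Thus $h$ is well defined and exact. It is injective by the last assertion of Lemma 1, since the partitions determine $\omega$.

For fixed $\phi$, the level-$n$ cell and all $u_j$ with $l_j\le n$ have radius $O(n^\gamma\log n)=O(n^{1/\beta})$ in Case A, and radius $O(n)$ in Case B. The remaining $u_j$ sum to $O(2^{-n})$.

Two points of $\Lambda$ at small distance $\delta$ have representatives whose times differ by $O(\delta)$ and whose sequences agree up to radius $c\log(1/\delta)$. This follows from transversality of the section and the Hölder continuity of $\pi^{-1}$. Hence $h$ has the modulus claimed in Theorem 2 in Case A. In Case B it is Hölder, with an exponent depending only on the horseshoe. This proves Theorem 3(b).

Finally, every positive analytic $\rho$ falls under Case A for some $m$. The resulting invariant sets lie in a fixed bounded region of a common $\mathbb R^N$. Translate them into disjoint balls tending to infinity, and cut off each field within its ball. The sum is one locally Lipschitz field, which proves Theorem 2. □

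### A.6 Smooth Learners

We use the following theorem (Yomdin, 1987; Gromov, 1987; Buzzi, 1997). Let $G$ be a $C^\infty$ self-map of a closed $N$-manifold, and let $\eta>0$. There are $\epsilon_0,C>0$ such that, for all $z$ and $n$, the set

$$\{z':\operatorname{dist}(G^kz',G^kz)\le\epsilon_0\ \text{ for }0\le k\le n\}$$

is covered by the images of at most $Ce^{\eta n}$ maps $\chi$ from $[0,1]^N$ satisfying $\|D(G^k\circ\chi)\|\le1$ for $0\le k\le n$.

Subdividing the cube gives the form we need:

> $(*)$ A collection of pairwise $\epsilon_0$-close orbit segments of length $n$ splits into $O(e^{\eta n}\delta^{-N})$ collections of pairwise $\delta$-close segments.

This applies to uniformly bounded orbits in $\mathbb R^N$, after cutting off the dynamics and placing it on a large torus.

*Proof of Theorem 3(c).* Choose $K$ closed orbits $O_1,\dots,O_K$ whose periods are affine coordinates for $a$. An injective exact encoder avoids equilibria. By countability, we may restrict to pairs $(a,h)$ with fixed supremum and $\alpha$-Hölder bounds and a fixed positive lower bound on $\|g\circ h\|$.

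Given $\delta>0$, choose $x\in\Lambda$ whose itinerary repeats the word of each $O_i$ in turn, $C\log(1/\delta)$ times. This takes time at most $n=O(\log(1/\delta))$. Near the middle of the $i$-th stretch, the orbit is within $\delta^{1/\alpha}$ of $O_i$.

Speed changes share their orbits, so $\|\varphi^{\rho_a}_sx-\varphi^{\rho_{a'}}_sx\|\le Cs\|a-a'\|$. Group the pairs by specifying $h$ to a small fixed accuracy and $a$ to a small multiple of $1/n$. There are $O(n^K)$ groups. Within a group, the orbits of the points $h(x)$ under $G_1$ stay $\epsilon_0$-close up to time $n$. Split each group using $(*)$.

For two pairs in the same part and each $i$, there are points $z\in h(O_i)$ and $z'\in h'(O_i)$ with $\|z-z'\|=O(\delta)$. Let $T,T'$ be the two periods of $O_i$. Then

$$\|G_{T-T'}z'-z'\|=\|G_Tz'-z'\|=O(\delta).$$

The difference $T-T'$ is small and the latent speed is bounded below, so $|T-T'|=O(\delta)$. Hence $\|a-a'\|=O(\delta)$.

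The parameter set thus has upper box dimension at most $N+O(\eta)$, with an implied constant independent of $\eta$. Letting $\eta\to0$ shows that it is null if $N<K$. □

*Proof of Theorem 4.* *Step 1: a learner offers few multipliers.* Let $\Sigma'$ be the shift of finite type, and fix a learner $g$ on $\mathbb R^N$. Take $K=N^2+1$ points $\omega_i\in\Sigma'$ on distinct periodic orbits, with least periods $n_i$. Consider all maps $\tilde h:\Sigma'\to\mathbb R^N$ with $\tilde h\circ\sigma=g\circ\tilde h$ and with fixed supremum and Hölder bounds.

By Arzelà–Ascoli, these maps fall into finitely many groups of uniform diameter at most $\epsilon_0$. There is one orbit segment in $\Sigma'$, of length $O(\log(1/\delta))$, whose image under each $\tilde h$ passes within $\delta$ of every $\tilde h(\omega_i)$. Applying $(*)$ and letting $\eta\to0$ shows that the tuples $(\tilde h(\omega_i))_{i\le K}$ form a set of upper box dimension at most $N$.

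Let $Z\subset\mathbb R^K$ consist of all tuples obtained by choosing, for each $i$, the modulus of an eigenvalue of $Dg^{n_i}(\tilde h(\omega_i))$. The spectrum of an $N\times N$ matrix is locally $1/N$-Hölder in its entries. Hence $Z$ has upper box dimension at most $N^2<K$, and is null.

*Step 2: an embedding preserves a multiplier.* Let $\pi_F:\Sigma'\to\Lambda_F$ be the Hölder coding. Put $x_i=\pi_F\omega_i$ and $A_i=DF^{n_i}(x_i)$. Suppose that $h$ is a bi-Lipschitz embedding with $hF=gh$, and that $\tilde h=h\pi_F$ satisfies the fixed bounds.

We use Perron's theorem in the following form (Pituk, 2002). If nonzero vectors satisfy $y_{k+1}=Ay_k+o(\|y_k\|)$, then $\|y_k\|^{1/k}$ converges to the modulus of an eigenvalue of $A$.

Choose $y\in\Lambda_F\setminus\{x_i\}$ in the stable set of $x_i$. Apply Perron's theorem to $F^{kn_i}y-x_i$ and to $g^{kn_i}h(y)-h(x_i)$. The two limits agree because $h$ is bi-Lipschitz. Some tuple of eigenvalue moduli of $(A_1,\dots,A_K)$ therefore lies in $Z$.

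*Step 3: this event is null.* Rescale the $A_i$ independently and apply Fubini's theorem. This shows that the tuples of invertible matrices with the property in Step 2 form a null set.

Fix the coefficients of $F$ above degree $2\sum_in_i$. By Hermite interpolation, the remaining coefficients include perturbations that vanish on all $K$ periodic orbits and have arbitrary derivatives there. The $C^1$ map from these coefficients to $(A_1,\dots,A_K)$ is thus a submersion, so the preimage of a null set is null.

The event itself is Borel, since we may replace $Z$ by its closure, which has the same box dimension. Fubini's theorem and a countable union over learners and bounds complete the proof. □

*Proof of Corollary 2.* Suppose the infimum is zero. By Arzelà–Ascoli, a minimizing sequence has a subsequence along which $\theta$ converges and both $H$ and $H^{-1}$ converge locally uniformly. The limit has zero error. Since $\mu$ has support $\Lambda_F$, the bi-Lipschitz embedding $h=HE$ satisfies $hF=g_\theta h$ there. This contradicts Theorem 4. □
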